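\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[round]{natbib}
\usepackage{enumitem}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{lem}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{rem}{Remark}

\newcommand{\E}{\mathrm{E}}
\newcommand{\PP}{\mathrm{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\G}{\mathbb{G}}
\newcommand{\tx}{\tilde{x}}
\newcommand{\pconv}{\xrightarrow{p}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Var}{Var}

\title{\bf Limits of the Partitioned Wild Bootstrap for Panel Data Quantile Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent The partitioned wild bootstrap handles serial dependence in fixed effects quantile regression by giving one random weight to each cell of consecutive periods. We ask what it can achieve when the cells are chosen freely from the data. We assume independent and identically distributed units, bounded regressors and geometric mixing, and we allow the bootstrap distribution to be recentered. We first construct a model with two regressors that satisfies all the assumptions of Galvao, Lamarche and Parker (2025) and in which every such choice of cells, of bounded or moderately growing length, is inconsistent. Their consistency theorem therefore fails as stated. We then consider models in which the error density at the quantile is uncorrelated with the regressors and the regressors have a nonsingular long-run variance. Here suitably chosen cells of bounded length are always consistent. However, for a fixed regressor process, the shortest length that works grows doubly exponentially with the long-run variance of the score, and we find the exact constant in the exponent.
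\end{abstract}

\section{Introduction}

The fixed effects quantile regression (FE-QR) estimator of \citet{Koenker04} carries the regression quantiles of \citet{KB78} over to panels by fitting one intercept for each of $N$ units observed over $T$ periods. Its asymptotic normality under serial dependence was proved by \citet{Kato12} and, when $N(\log T)^4/T\to0$, by \citet{GGV20}. Its leading bias was recently derived by \citet{AHW26} and \citet{CW26}.

The limiting covariance involves both a conditional density and a long-run variance, which makes resampling attractive. \citet{GPX24} reweight whole units. \citet{LP23} adapt the wild bootstrap of \citet{FHH11}, which multiplies absolute residuals by random weights. The partitioned wild bootstrap (PWB) of \citet{GLP25}, henceforth GLP, holds these weights constant on cells of $l$ consecutive periods. Its notable feature is that $l$ stays bounded, whereas block methods such as that of \citet{Fitz98} use blocks that grow with the sample. GLP tune $l$ to bring the bootstrap variance close to the true one, and state that the result is consistent.

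One integer cannot be expected to match a covariance matrix. The natural improvement is to let the cells differ in length, vary across units, and start and end where the data suggest. There are exponentially many such partitions. This paper determines what that freedom achieves when units are identically distributed, regressors are bounded and the data are geometrically mixing. Consistency is understood up to a recentering of the bootstrap distribution, and the largest cell size $L$ obeys the growth condition (R) below. For bounded cells, (R) is the condition $N(\log T)^4/T\to0$ of GLP.

We obtain four results. First, for fixed $L$, a consistent partition into intervals exists if and only if the score variance lies in a convex set determined by the centered regressors. A dynamic program finds such a partition whenever one exists. Second, there is a heteroskedastic model with two regressors, satisfying all of GLP's assumptions, in which every partition into intervals fails. The Kolmogorov error can be made to exceed any number below $1/2$. Third, suppose that the error density at the quantile is uncorrelated with the regressors and that their long-run variance $\Omega$ is nonsingular. Then bounded cells always suffice, even without GLP's restrictions on autocovariances. For a fixed regressor process and a score variance $V$ no smaller than under independence, the least bound $L^\circ$ that works satisfies
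\[
\log\log L^\circ\sim\frac{\tr(\Omega^{-1}V)}{2\tau(1-\tau)}
\]
as the right side grows, where $\tau$ is the quantile level. Fourth, slowly growing cells that may skip periods can be made consistent whenever $V$ is no smaller than under independence. The obstacle in our counterexample is thus the requirement that cells be intervals.

The third result is related to the square variation of random walks. Building on \citet{Taylor72}, \citet{LL15} show for i.i.d.\ centered scalars that the largest sum of squared cell totals, over all interval partitions, is asymptotic to $2\sigma^2T\log\log T$. The constant $2$ in our bound, and the decomposition by scales used to obtain it, come from that work. \citet{DOS18} show that path-dependent partitions can give scalar Brownian motion any prescribed quadratic variation. We need a quantitative statement that combines the two phenomena: a description of all the attainable \emph{matrices}, for mixing vectors and under a bound on cell length. We also need a bootstrap expansion that holds for arbitrary data-dependent cells. To our knowledge both are new.

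Section \ref{sec:model} sets out the model. Section \ref{sec:pwb} characterizes the consistent partitions, and Section \ref{sec:bounds} contains the counterexample and the bounds on cell length. Section \ref{sec:ill} works through a randomized experiment, and Section \ref{sec:concl} concludes. Proofs are in the appendix.

\section{Inference for fixed effects quantile regression}\label{sec:model}

Fix $\tau\in(0,1)$. For $i\le N$ and $t\le T$ we observe
\[
y_{it}=x_{it}'\beta_0+\alpha_{i0}+u_{it},\qquad \PP\{u_{it}\le0\mid x_{it}\}=\tau,
\]
with $x_{it}\in\R^p$. Let $\psi_\tau(u)=\tau-I(u<0)$ and $\rho_\tau(u)=u\psi_\tau(u)$. The FE-QR estimator $(\hat\beta,\hat\alpha)$ minimizes $\sum_{i,t}\rho_\tau(y_{it}-x_{it}'\beta-\alpha_i)$, and $\hat u_{it}$ denotes its residuals. We use the following conditions.

\begin{enumerate}[label=(A\arabic*)]
\item The processes $\{(x_{it},u_{it})\}_{t\ge1}$ are independent and identically distributed across $i$. They are strictly stationary and $\beta$-mixing, with geometrically decaying coefficients $\beta(k)$.
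\item Given $(x_{it},x_{it+k})$, the pair $(u_{it},u_{it+k})$ has a density that is bounded uniformly in $k\ge1$.
\item The conditional density $f(u|x)$ of $u_{it}$ and its derivative in $u$ are uniformly bounded. For $u$ in a neighborhood of zero, $f(u|x)$ is uniformly bounded away from zero.
\item The regressors are bounded.
\item The parameters $(\alpha_{i0},\beta_0)$ lie in a compact set. With $\varphi=\E[f(0|x_{it})]$, $c=\varphi^{-1}\E[f(0|x_{it})x_{it}]$ and $\tx_{it}=x_{it}-c$, the matrices
\[
D=\E[f(0|x_{it})\tx_{it}\tx_{it}'],\qquad V=\lim_{T\to\infty}\Var\Big(T^{-1/2}\sum_{t=1}^T\tx_{it}\psi_\tau(u_{it})\Big)
\]
are nonsingular.
\end{enumerate}

These are GLP's conditions, specialized to identically distributed units. The specialization costs nothing in our negative results, but it does restrict the positive ones.

\begin{lemma}[\citealp{GGV20}, Theorem 3; GLP, Lemma 1]\label{lem:ggv}
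Under (A1)--(A5), if $N,T\to\infty$ and $N(\log T)^4/T\to0$, then $\sqrt{NT}(\hat\beta-\beta_0)$ converges in distribution to $\mathcal N(0,D^{-1}VD^{-1})$.
\end{lemma}

Without serial dependence, $V$ would equal $V^0=\tau(1-\tau)\E[\tx_{it}\tx_{it}']$. GLP impose one more condition, which we use only where stated. Matrix inequalities refer to the positive semidefinite order.

\begin{enumerate}[label=(A\arabic*),start=6]
\item $V\ge V^0$, and $\E[I(u_{it}<0,u_{it+k}<0)\tx_{it}\tx_{it+k}']\le\tau\E[\tx_{it}\tx_{it+k}']$ for all $k\ge1$.
\end{enumerate}

Two further quantities turn out to govern the bootstrap:
\[
\mu=\E[\tx_{it}],\qquad \Omega=\lim_{T\to\infty}\Var\Big(T^{-1/2}\sum_{t=1}^Tx_{it}\Big).
\]
Because $c$ is a density-weighted mean, $\mu$ need not vanish. It vanishes exactly when $f(0|x_{it})$ is uncorrelated with $x_{it}$, as it is in every location-shift model.

\section{Partitioned wild bootstrap with general cells}\label{sec:pwb}

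\subsection{Definition}

A \emph{rule} assigns to each unit $i$ a partition $\cP_i$ of $\{1,\dots,T\}$ into cells of at most $L$ periods. It may use the entire sample, auxiliary randomization and knowledge of the true distribution. It is an \emph{interval rule} if every cell consists of consecutive periods. GLP's procedure is an interval rule with a common bounded length.

Each cell receives a weight, and $w_{it}$ denotes the weight of the cell that contains $(i,t)$. The conditions on the weights are those of \citet{FHH11} and GLP.

\begin{enumerate}[label=(B\arabic*)]
\item Given the sample and the partitions, the cell weights are i.i.d.\ with a fixed distribution function $G_W$.
\item $G_W(0)=\tau$.
\item The support of $G_W$ is compact and does not contain zero.
\item $\int_{w<0}|w|^{-1}dG_W(w)=\int_{w>0}|w|^{-1}dG_W(w)=1/2$.
\end{enumerate}

The bootstrap estimator $\beta^*$ is any FE-QR slope computed from $y_{it}^*=x_{it}'\hat\beta+\hat\alpha_i+w_{it}|\hat u_{it}|$. We write $\PP^*$ and $\E^*$ for probability and expectation given the sample and the partitions. The error of a rule is
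\[
d_{NT}=\inf_{b\in\R^p}\ \sup_{v\in\R^p}\Big|\PP^*\{\sqrt{NT}(\beta^*-\hat\beta)-b\le v\}-\PP\{\sqrt{NT}(\hat\beta-\beta_0)\le v\}\Big|,
\]
and the rule is \emph{valid} if $d_{NT}\pconv0$. Allowing the shift $b$ strengthens the negative results. For a valid rule, $b$ can be taken to be the coordinatewise median of the bootstrap distribution.

The bound $L$ may depend on $(N,T)$, subject to
\begin{equation}
N,T\to\infty,\qquad N\ell^2/T\to0,\qquad \ell^3/T\to0,\qquad\text{where }\ell=(L+\log T)\log T.\tag{R}
\end{equation}

\subsection{Bootstrap consistency}

For a cell $J\in\cP_i$ with weight $w_{iJ}$, let $S_{iJ}=\sum_{t\in J}\tx_{it}$. Define
\[
Z^*=\frac1{\sqrt{NT}}\sum_{i=1}^N\sum_{J\in\cP_i}S_{iJ}\psi_\tau(w_{iJ}),\qquad
Q=\frac1{NT}\sum_{i=1}^N\sum_{J\in\cP_i}S_{iJ}S_{iJ}',\qquad Q_0=\frac{V}{\tau(1-\tau)}.
\]
Under $\PP^*$, the vector $Z^*$ has mean zero and variance $\tau(1-\tau)Q$.

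\begin{theorem}\label{thm:exp}
Assume (A1)--(A5), (B1)--(B4) and (R). For every rule there is a vector $b_{NT}$, not depending on the realized weights, such that
\begin{equation}\label{eq:exp}
\sqrt{NT}(\beta^*-\hat\beta)=b_{NT}+D^{-1}Z^*+o_{p^*}(1+\|Z^*\|),\qquad b_{NT}=O_p\big((N^2\ell^3/T)^{1/4}\big).
\end{equation}
The rule is valid if and only if $Q\pconv Q_0$.
\end{theorem}

For bounded cells, no recentering is needed when $N^2(\log T)^6/T\to0$. The errors do not appear in the formula for $Q$, because taking absolute values discards their signs. The bootstrap must therefore build $V$ out of the regressors alone.

\subsection{Partition selection}

Fix $L$ and drop the unit index. For a symmetric matrix $A$, let
\begin{equation}\label{eq:h}
M_T(A)=\max_{\cP}\sum_{J\in\cP}S_J'AS_J,\qquad h_L(A)=\lim_{T\to\infty}\frac{\E M_T(A)}T=\sup_{T}\frac{\E M_T(A)}T.
\end{equation}
The maximum is over partitions of $\{1,\dots,T\}$ into intervals of length at most $L$. The limit exists and equals the supremum because partitions can be concatenated. The function $h_L$ is finite and sublinear, so it is the support function of the compact convex set of symmetric matrices
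\[
\K_L=\{B:\tr(AB)\le h_L(A)\text{ for all symmetric }A\}.
\]
These sets increase with $L$.

The following rule uses estimates $\hat c$ and $\hat V$, as GLP's length selector does. It applies the approachability strategy of \citet{Blackwell56}: each unit is partitioned so as to offset the error left by the preceding units.

\begin{enumerate}[label=Step \arabic*.,leftmargin=1.8cm]
\item Set $\hat Q_0=\hat V/\{\tau(1-\tau)\}$, $\hat S_{iJ}=\sum_{t\in J}(x_{it}-\hat c)$ and $A_0=0$. Carry out Steps 2 and 3 for $i=1,\dots,N$.
\item Let $\cP_i$ maximize $\sum_J\hat S_{iJ}'A_{i-1}\hat S_{iJ}$ over partitions into intervals of length at most $L$.
\item Set $\hat Q_i=T^{-1}\sum_{J\in\cP_i}\hat S_{iJ}\hat S_{iJ}'$ and $A_i=A_{i-1}+\hat Q_0-\hat Q_i$.
\end{enumerate}

Step 2 is solved by recursion on the length of the last cell, so the whole rule takes $O(NTLp^2)$ operations.

\begin{theorem}\label{thm:crit}
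Assume (A1)--(A5), (B1)--(B4) and (R), with $L$ fixed. A valid interval rule exists if and only if $Q_0\in\K_L$. In that case the rule in Steps 1--3 is valid whenever $\hat c\pconv c$ and $\hat V\pconv V$.
\end{theorem}

The least cell length that any interval rule can work with is therefore
\[
L^\circ=\min\{L:Q_0\in\K_L\},\qquad\min\emptyset=\infty.
\]

\section{Bounds on the partition length}\label{sec:bounds}

\subsection{A model in which every interval rule fails}

We describe one unit, with $\beta_0=0$ and $\alpha_{i0}=0$. Let $a_t$ and $\eta_t$ be stationary symmetric Markov chains on $\{-1,1\}$ with autocorrelations $\rho^k$, where $0<\rho<1$. Let $\xi_t$ be another such chain, with autocorrelations $2^{-k}$, and let $e_t$ and $\zeta_t$ be sequences of i.i.d.\ fair signs. The five processes are independent. Set
\begin{equation}\label{eq:design}
x_{1t}=a_t+e_t,\qquad x_{2t}=3-4I(\zeta_{t-1}=-1,\ \zeta_t=1),\qquad u_t=(3+2x_{2t})\varepsilon_t.
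\end{equation}
Given the five processes, the $\varepsilon_t$ are independent with densities $g(s)\{1+m_t\psi_\tau(s)\}$. Here $m_t=(e_t\eta_t+\xi_t)/2$, and $g$ is a normal density whose $\tau$-quantile is zero. Given the entire regressor path, each $\varepsilon_t$ has density $g$. This is therefore a linear location-scale model with strictly exogenous regressors.

\begin{theorem}\label{thm:counter}
For every $\tau\in(0,1)$, model \eqref{eq:design} satisfies (A1)--(A6), with strict inequalities in (A6). For every $\epsilon>0$ there is a $\rho<1$ such that, under (B1)--(B4) and (R), every interval rule has
\[
\PP\{d_{NT}\ge1/2-\epsilon\}\to1.
\]
\end{theorem}

The first slope has a persistent score and calls for long cells. Heteroskedasticity gives the centered second regressor a nonzero mean, so every long cell inflates the bootstrap variance of the second slope. Whatever the partition, the bootstrap distribution is either far too narrow for the first slope or far too wide for the second.

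\begin{rem}
Theorem \ref{thm:counter} shows that Theorem 1 of GLP does not hold as stated. To locate the difficulty, let $Q(l)=l^{-1}\E[S_JS_J']$ for an interval $J$ of length $l$. Their Lemma 2 asserts that $Q(l)\le Q_0\le Q(l+1)$ for some $l$, and their proof of consistency then treats this bracket as an equality. In model \eqref{eq:design}, the $(2,2)$ entry of $Q(l)$ equals $7$ for $l=1$ and is at least $10$ otherwise, while that of $Q_0$ lies in $(7,8)$. So equality fails for every $\rho$. The $(1,1)$ entry of $Q(2)$ is $2+\rho$, so the bracket itself fails for $\rho$ near one. None of this conflicts with GLP's simulations, which have one regressor and in which the mismatch can be small.
\end{rem}

\subsection{The shortest valid cells}

When $\mu=0$, long cells no longer accumulate a drift, and the attainable set can be described almost exactly.

\begin{theorem}\label{thm:shape}
Assume (A1)--(A5).
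\begin{enumerate}[label=(\roman*)]
\item Suppose that $\mu=0$ and $\Omega$ is nonsingular, and let $\epsilon\in(0,1)$. For all $L$ above a threshold that depends only on $\epsilon$ and the law of the regressor process,
\begin{align*}
\K_L&\supseteq\{B:B\ge\epsilon\Omega,\ \tr(\Omega^{-1}B)\le(2-\epsilon)\log\log L\},\\
\K_L&\subseteq\{B:B\ge0,\ \tr(\Omega^{-1}B)\le(2+\epsilon)\log\log L\}.
\end{align*}
\item If $\mu\ne0$ or $\Omega$ is singular, some positive definite matrix belongs to no $\K_L$.
\end{enumerate}
\end{theorem}

Applying part (i) to $B=Q_0$ gives matching upper and lower bounds on $L^\circ$.

\begin{corollary}\label{cor:length}
Assume (A1)--(A5), $\mu=0$ and $\Omega$ nonsingular. Then $L^\circ<\infty$. Along any sequence of such models that share one regressor process and satisfy $V\ge V^0$,
\[
\log\log L^\circ=\Big(\frac12+o(1)\Big)\lambda\qquad\text{as}\qquad\lambda=\frac{\tr(\Omega^{-1}V)}{\tau(1-\tau)}\to\infty.
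\]
\end{corollary}

The first conclusion confirms GLP's idea that bounded cells can be enough, provided that their endpoints adapt to the regressors. It needs neither part of (A6), and so it covers negatively correlated scores. The second conclusion shows that this generality can be very costly.

\begin{rem}
The lower bound has a counterpart at a given sample size. In the setting of Theorem \ref{thm:shape}(i), equation \eqref{eq:h} with $L=T$ gives $\E\tr(\Omega^{-1}Q)\le(2+\epsilon)\log\log T$ for all large $T$. This holds for every $N$ and every interval rule, with no restriction on cell length.
\end{rem}

\begin{rem}
The second regressor in Theorem \ref{thm:counter} is needed, apart from degenerate cases. Suppose that $p=1$, $\Omega>0$ and $V\ge V^0$. If $\mu=0$, Corollary \ref{cor:length} gives $L^\circ<\infty$. If $\mu\ne0$, then $\K_L$ is an interval that contains $Q(1)\le Q_0$ and $Q(L)\ge L\mu^2$, so again $L^\circ<\infty$.
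\end{rem}

\subsection{Cells with gaps}

The failure in Theorem \ref{thm:counter} disappears if a cell may skip periods.

\begin{theorem}\label{thm:gaps}
Assume (A1)--(A5), (B1)--(B4), (R), $V\ge V^0$ and $L\to\infty$. There is a valid rule in which each cell is a subset of $L$ consecutive periods.
\end{theorem}

The rule in the proof uses population quantities. A feasible version minimizes $\|N^{-1}\sum_i\hat Q_i-\hat Q_0\|$ over all partitions of this kind. It is valid if $\hat V\pconv V$ and $L\|\hat c-c\|\pconv0$, because replacing $c$ by $\hat c$ changes $Q$ by $O_p(L\|\hat c-c\|)$, uniformly over partitions. We make no claim about the cost of computing it.

\section{An illustration}\label{sec:ill}

Suppose that a treatment $x_{it}\in\{-1,1\}$ is assigned by an independent fair coin in each period, and that its effect drifts over time:
\[
y_{it}=\alpha_{i0}+x_{it}(\beta_0+\eta_{it}).
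\]
Here $\eta_{it}$ is a stationary Gaussian autoregression of order one, with mean zero and coefficient $\rho\in(0,1)$, independent across units and of the treatments. At the median, (A1)--(A5) hold with $\mu=0$ and $\Omega=1$. The first part of (A6) holds and the second does not. The score is $\operatorname{sign}(\eta_{it})/2$, so the arcsine formula gives
\[
\lambda=1+\frac4\pi\sum_{k\ge1}\arcsin\rho^k\sim\frac{4}{\pi(1-\rho)}\int_0^1\frac{\arcsin s}{s}\,ds=\frac{2\log2}{1-\rho}\qquad(\rho\to1).
\]

Cells of any fixed common length give $Q\pconv1$, so they understate the variance by the factor $\lambda$. Adaptive intervals can be valid, but by Corollary \ref{cor:length} the length they require is
\[
L^\circ=\exp\Big(2^{(1+o(1))/(1-\rho)}\Big).
\]
By contrast, cells made of $k$ periods with the same treatment give $Q\pconv k$. Mixing the sizes $\lfloor\lambda\rfloor$ and $\lceil\lambda\rceil$ in suitable proportions is then valid by Theorem \ref{thm:exp}. Allowing gaps reduces the required cell size from doubly exponential in $1/(1-\rho)$ to linear.

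\section{Conclusion}\label{sec:concl}

For fixed cell length, the covariance matrices that the PWB can reproduce with interval cells form a convex set determined by the centered regressors. Under heteroskedasticity this set can miss the true variance at every length, even when all of GLP's assumptions hold. When $\mu=0$ and $\Omega$ is nonsingular, the set eventually contains any positive definite target, but it expands only at the rate $2\log\log L$. Both findings suggest forming cells from the values of the regressors and not only from adjacency in time.

We have not treated cells too long to satisfy (R), and our positive results do not cover heterogeneously distributed units. We also leave open whether recentering can be avoided throughout the range (R).

\appendix
\section{Proof of the main results}

The letter $C$ denotes a constant that may change from line to line. Matrix norms are Frobenius norms. We write $R^*=o_{p^*}(Y^*)$ if $\PP^*\{\|R^*\|>\epsilon Y^*\}\pconv0$ for every $\epsilon>0$. Three supporting lemmas are stated and proved after the theorems.

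Let $z_{it}=(\tx_{it}',1)'$, so that $H=\E[f(0|x_{it})z_{it}z_{it}']=\diag(D,\varphi)$. For $\theta=(\delta',a)'\in\R^{p+1}$, define
\[
\G_i(\theta)=\sum_{t=1}^Tz_{it}\psi_\tau(w_{it}|\hat u_{it}|-z_{it}'\theta),\qquad Z_i=\sum_{t=1}^T\tx_{it}\psi_\tau(w_{it}),\qquad r=(\ell/T)^{1/2}.
\]

\begin{proof}[Proof of Theorem \ref{thm:exp}]
We profile out the intercepts and average centered remainders across units. These devices are used for the original estimator by \citet{CW26}, and the second also by \citet{GGV20}.

The vector $\beta^*-\hat\beta$ minimizes $\sum_i\Phi_i$, where
\[
\Phi_i(\delta)=\min_a\sum_t\rho_\tau(w_{it}|\hat u_{it}|-\tx_{it}'\delta-a)
\]
is convex. Call $s$ a \emph{score} of unit $i$ at $\delta$ if $-s\in\partial\Phi_i(\delta)$. Every score satisfies $\|s\|\le CT$. We restrict attention to samples for which the conclusion of Lemma \ref{lem:lin} holds. Its exceptional event has $\PP^*$-probability at most $T^{-5}$, so it is negligible in the first and second moments below.

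\emph{Step 1: expansions of the scores.} Work outside the exceptional event, and let $\|\delta\|\le r$. By Lemma \ref{lem:lin}(b), $\G_i(0)$ is within $C\ell$ of $\sum_tz_{it}\psi_\tau(w_{it})$, so $\|\G_i(0)\|\le CTr$ by (c). By (a), for a large constant $K$, the last coordinate of $\G_i(\delta,a)$ is positive at $a=-Kr$ and negative at $a=Kr$. Hence any minimizer $a$ in the definition of $\Phi_i(\delta)$ satisfies $|a|\le Kr$.

If $s$ is a score at $\delta$, then $(-s',0)'$ is a subgradient of the unprofiled objective at $\theta=(\delta',a)'$. By (b), it follows that $\|(s',0)'-\G_i(\theta)\|\le C\ell$.

Let $s_1$ and $\theta_1$ correspond in the same way to a second point with $\|\delta_1\|\le r$, and put $d=\|\theta-\theta_1\|$. Since $Tr^2=\ell$, part (a) gives
\[
\|((s-s_1)',0)'+TH(\theta-\theta_1)\|\le C(\sqrt{\ell Td}+\ell).
\]
The last coordinate shows that $Td\le T\|\delta-\delta_1\|+C(\sqrt{\ell Td}+\ell)$, and hence $Td\le C(T\|\delta-\delta_1\|+\ell)$. The other coordinates then give
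\begin{equation}\label{eq:s1}
\|s-s_1+TD(\delta-\delta_1)\|\le C\big(\sqrt{\ell T\|\delta-\delta_1\|}+\ell\big).
\end{equation}
Comparing $\theta$ with $0$ in (a) instead gives
\begin{equation}\label{eq:s2}
\|s-Z_i+TD\delta\|\le CTr^{3/2}.
\end{equation}

\emph{Step 2: the center.} Let $s_i(\delta)$ be the score of least norm and $\bar s(\delta)=\E^*\sum_is_i(\delta)$. Then $-\bar s(\delta)$ is a subgradient of $\bar\Phi=\E^*\sum_i\Phi_i$. Since $\E^*Z_i=0$, inequality \eqref{eq:s2} shows that $\delta'\bar s(\delta)<0$ on a sphere of radius $Cr^{3/2}$. So $\bar\Phi$ has a minimizer $\delta_0$ inside that sphere. Put $b_{NT}=\sqrt{NT}\delta_0$, which has the order stated in \eqref{eq:exp}.

By convexity, $e'\bar s(\delta_0+he)\le0$ for every unit vector $e$ and $h>0$. Take expectations in \eqref{eq:s1} and let $h\downarrow0$. This gives $\|\bar s(\delta_0)\|\le CN\ell=o(\sqrt{NT})$.

The vectors $s_i(\delta_0)-Z_i$ are independent under $\PP^*$. By \eqref{eq:s2}, each has variance of order at most $T^2r^3=T(\ell^3/T)^{1/2}=o(T)$. Their sum has mean $\bar s(\delta_0)$. Therefore
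\[
Y^*:=(NT)^{-1/2}\sum_is_i(\delta_0)=Z^*+o_{p^*}(1).
\]

\emph{Step 3: the minimizer.} Let $\epsilon_T=(N\ell^2/T)^{1/2}\to0$. If $\|v\|\le\sqrt{N\ell}/2$, the point $\delta_0+v/\sqrt{NT}$ has norm at most $r$. For any scores $s_i$ at that point, summing \eqref{eq:s1} gives
\begin{equation}\label{eq:s3}
\Big\|(NT)^{-1/2}\sum_is_i-Y^*+Dv\Big\|\le C\big(\sqrt{\epsilon_T\|v\|}+\epsilon_T\big).
\end{equation}
Now $\E^*\|Z^*\|^2\le CL=o(N\ell)$. So, with $\PP^*$-probability tending to one, $v'\sum_is_i<0$ on the whole sphere $\|v\|=\sqrt{N\ell}/2$. Every minimizer of $\sum_i\Phi_i$ then corresponds to some $v^*$ inside the sphere. At a minimizer the scores can be chosen to sum to zero, and \eqref{eq:s3} gives $\|Dv^*-Y^*\|\le C\sqrt{\epsilon_T}(1+\|v^*\|)$. This proves \eqref{eq:exp}.

\emph{Step 4: validity.} Every subsequence has a further subsequence along which, almost surely, the remainder in \eqref{eq:exp} divided by $1+\|Z^*\|$ tends to zero in $\PP^*$-probability. Fix such a realization. The summands of $Z^*$ are independent, centered and bounded by $CL/\sqrt{NT}\to0$, so the Lindeberg theorem applies. There are two cases to consider along further subsequences.

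If $Q\to Q_\infty$, then $\sqrt{NT}(\beta^*-\hat\beta)-b_{NT}$ converges to $\mathcal N(0,\tau(1-\tau)D^{-1}Q_\infty D^{-1})$. By Lemma \ref{lem:ggv}, $d_{NT}\to0$ exactly when $Q_\infty=Q_0$.

If $\|Q\|\to\infty$ and $Q/\|Q\|$ converges, the same vector divided by $\|Q\|^{1/2}$ has a Gaussian limit with nonzero variance. No sequence of translates is then tight, and $d_{NT}\not\to0$.

So on this realization $d_{NT}\to0$ if and only if $Q\to Q_0$. The subsequence criterion for convergence in probability completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:crit}]
Let $M_{iT}(A)$ be the maximum in \eqref{eq:h} for unit $i$. It is superadditive over adjacent time ranges and bounded in absolute value by $CLT\|A\|$. The regressors are ergodic, so the subadditive ergodic theorem \citep{Kingman68} gives $M_{iT}(A)/T\to h_L(A)$ in mean. Both sides are Lipschitz in $A$ with constant $CL$. Hence
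\[
\epsilon_i=\sup_{\|A\|\le1}|M_{iT}(A)/T-h_L(A)|\qquad\text{satisfies}\qquad N^{-1}\sum_i\epsilon_i\pconv0.
\]
Every interval rule has $\tr(AQ)\le h_L(A)+\|A\|N^{-1}\sum_i\epsilon_i$. If the rule is valid, then $Q\pconv Q_0$, and so $Q_0\in\K_L$.

Conversely, let $Q_0\in\K_L$. Work on the event that $\hat c$ and $\hat Q_0$ are within distance one of their limits, and put $e_i=\epsilon_i+\|\hat Q_0-Q_0\|+CL\|\hat c-c\|$. Step 2 of the rule ensures that
\[
\tr\{A_{i-1}(\hat Q_0-\hat Q_i)\}\le\|A_{i-1}\|e_i.
\]
Hence $\|A_i\|^2\le\|A_{i-1}\|^2+2\|A_{i-1}\|e_i+CL^2$. Summing, $\bar A=\max_i\|A_i\|$ satisfies $\bar A^2\le2\bar A\sum_ie_i+CNL^2$, so $\bar A\le2\sum_ie_i+CL\sqrt N$. It follows that
\[
\hat Q_0-N^{-1}\sum_i\hat Q_i=A_N/N\pconv0.
\]
Thus $Q\pconv Q_0$, and Theorem \ref{thm:exp} applies. Taking $\hat c=c$ and $\hat V=V$ shows that a valid rule exists.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:counter}]
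\emph{The assumptions.} The vector $(a_t,\eta_t,\xi_t,e_t,\zeta_{t-1},\zeta_t)$ is a finite, irreducible, aperiodic Markov chain. The pair $(x_t,u_t)$ is a function of its state and of i.i.d.\ noise, which gives (A1). The conditional densities of the $\varepsilon_t$ are at most $2g$, which gives (A2).

Given the regressor path, $m_t$ has mean zero. So $f(u|x)=g(u/\sigma)/\sigma$ with $\sigma=3+2x_2\in\{1,9\}$, and (A3) and (A4) hold. The regressor $x_{2t}$ equals $-1$ with probability $1/4$ and $3$ otherwise, so $\E[x_{2t}/\sigma]=0$. Also, $x_{1t}$ is centered and independent of the process $x_2$. Hence $c=0$, $\tx_t=x_t$, and $D$ is diagonal and nonsingular.

Let $\Gamma(k)=\E[x_tx_{t+k}']$ and $\kappa=\tau(1-\tau)$. Direct calculation gives
\[
\Gamma(0)=\diag(2,7),\qquad\Gamma(1)=\diag(\rho,3),\qquad\Gamma(k)=\diag(\rho^k,4)\quad(k\ge2).
\]
Given the five processes, $\psi_\tau(u_t)$ has mean $\kappa m_t$. So, for $k\ge1$,
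\[
\gamma(k):=\E[\psi_\tau(u_t)\psi_\tau(u_{t+k})x_tx_{t+k}']=\frac{\kappa^2}4\big\{\diag(\rho^k,0)+2^{-k}\Gamma(k)\big\},
\]
and $0<\gamma(k)<\kappa\Gamma(k)$. It follows that $V=V^0+2\sum_{k\ge1}\gamma(k)>V^0$. By strict exogeneity,
\[
\E[I(u_t<0,u_{t+k}<0)x_tx_{t+k}']=\tau^2\Gamma(k)+\gamma(k)<\tau\Gamma(k).
\]
This proves (A5) and (A6). Moreover,
\begin{equation}\label{eq:V}
V_{11}\ge\frac{\kappa^2\rho}{2(1-\rho)},\qquad V_{22}=7\kappa+\frac74\kappa^2<8\kappa.
\end{equation}

\emph{The obstruction.} The value $x_{2t}=-1$ never occurs twice in a row. So over any interval of $n$ periods, the sum of $x_{2t}$ is at least $3n-4(n+1)/2=n-2$. For $n\ge3$ this is at least $n/3$, and for $n\le2$ the absolute value of the sum is at least $n$. The sum of $x_{1t}$ is at most $2n$ in absolute value. Thus, for every sample and all interval partitions,
\begin{equation}\label{eq:36}
Q_{11}\le36\,Q_{22}.
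\end{equation}

Given $\delta\in(0,1)$, use \eqref{eq:V} to choose $\rho$ with $36V_{22}/V_{11}\le\delta^4$. Argue along subsequences, as in Step 4 of the proof of Theorem \ref{thm:exp}.

Suppose first that $Q$ converges. As $D$ is diagonal, the limiting bootstrap standard deviation of slope $j$ is $\varrho_j$ times the true one, where $\varrho_j^2=\lim\kappa Q_{jj}/V_{jj}$. By \eqref{eq:36}, $\varrho_1\le\delta^2\varrho_2$, so either $\varrho_1\le\delta$ or $\varrho_2\ge1/\delta$. For one of the slopes, then, the two limit laws are normal, one with a standard deviation $\sigma_+>0$ and the other with a standard deviation of at most $\delta\sigma_+$.

Consider the interval of half-width $\sqrt\delta\sigma_+$ around the center of the narrower law. It has probability at least $1-\delta$ under that law, and at most $\sqrt\delta$ under any translate of the wider law. The joint Kolmogorov distance dominates the marginal one, so $\liminf d_{NT}\ge(1-\delta-\sqrt\delta)/2$.

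Suppose instead that $\|Q\|\to\infty$. By \eqref{eq:36}, $Q_{22}\ge\|Q\|/37$. So the second coordinate of $\sqrt{NT}(\beta^*-\hat\beta)-b_{NT}$, divided by $Q_{22}^{1/2}$, has a nondegenerate normal limit. Intervals of any fixed length then have bootstrap probability tending to zero, uniformly in their location, and $\liminf d_{NT}\ge1/2$.

Choosing $\delta$ with $\delta+\sqrt\delta<2\epsilon$ completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:shape}]
In part (i), replace $\tx_t$ by $\Omega^{-1/2}\tx_t$, so that $\Omega=I_p$.

\emph{Outer inclusion.} Since $h_L(A)\le0$ whenever $A\le0$, every element of $\K_L$ is positive semidefinite. It remains to bound $h_L(I_p)$.

Fix $\vartheta\in(0,1)$. Say that a cell $J$ has class $j\ge0$ if $(1+\vartheta)^j\le|J|<(1+\vartheta)^{j+1}$, and put
\[
m_j=\lceil\vartheta(1+\vartheta)^j\rceil,\qquad n_j=\lfloor(1+2\vartheta)(1+\vartheta)^j\rfloor.
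\]
A cell of class $j$ that starts in $(km_j,(k+1)m_j]$ lies in the window $(km_j,km_j+n_j]$. It also satisfies $m_j\le|J|$ and $n_j\le(1+2\vartheta)|J|$. In particular, disjoint cells of the same class correspond to different $k$.

Let $R_{jk}$ be the largest value of $\|S_J\|$ over subintervals $J$ of that window. For any $K>0$ and any admissible partition,
\[
\sum_J\|S_J\|^2\le(1+2\vartheta)KT+\sum_j\ \sum_{0\le k<T/m_j}(R_{jk}^2-Kn_j)^+.
\]
Since $m_j\ge\vartheta n_j/3$, stationarity gives
\begin{equation}\label{eq:outer}
h_L(I_p)\le(1+2\vartheta)K+\frac3\vartheta\sum_{0\le j\le\log L/\log(1+\vartheta)}\E(R_{j0}^2/n_j-K)^+.
\end{equation}

Let $\mathcal R$ be the diameter of a standard $p$-dimensional Brownian path on $[0,1]$. It is the supremum of a centered Gaussian process with variances at most one. Hence $\E\exp(s\mathcal R^2)<\infty$ for every $s<1/2$ \citep{Borell75}. By Lemma \ref{lem:couple} and the inequality $(a+b)^2\le(1+\vartheta)a^2+(1+1/\vartheta)b^2$,
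\[
\E(R_{j0}^2/n_j-K)^+\le\E\big((1+\vartheta)\mathcal R^2-K\big)^++C_\vartheta n_j^{-1/12}\le C_\vartheta\Big(e^{-K/\{2(1+\vartheta)^2\}}+n_j^{-1/12}\Big).
\]
Take $K=2(1+\vartheta)^2\log\log L$. The sum in \eqref{eq:outer} is then bounded uniformly in $L$. Choosing $\vartheta$ small proves the outer inclusion.

\emph{Inner inclusion.} Put $\Lambda=(2-\epsilon/2)\log\log L$ and fix $v$ with $\|v\|^2\le\Lambda$. Call a period $t$ \emph{good} if some interval $J$ that starts at $t$ has $|J|\le L$ and
\[
\big\||J|^{-1/2}S_J-v\big\|\le1/\Lambda.
\]
We first show that the probability $\pi_L$ that a given period is not good is $o(1/\Lambda)$, uniformly in $v$.

Let $m=\lceil\log L\rceil$ and $t_j=\lceil L^{23/24}\rceil m^j$. Let $\nu$ be the largest $j$ with $t_j\le L$, so that $\nu\sim\log L/(24\log\log L)$. Take $S_k$ and the Brownian motion $W$ from Lemma \ref{lem:couple} with $n=L$. For $1\le j\le\nu$, write
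\[
\frac{S_{t_j}}{\sqrt{t_j}}=\frac{W(t_j)-W(t_{j-1})}{\sqrt{t_j}}+\frac{W(t_{j-1})}{\sqrt{t_j}}+\frac{S_{t_j}-W(t_j)}{\sqrt{t_j}}.
\]
By Markov's inequality, the probability that some third term exceeds $1/(3\Lambda)$ in norm is at most $C\Lambda^2L^{-1/24}$. The second terms are $\mathcal N(0,I_p/m)$, so the corresponding probability for them is at most $2p\nu\exp\{-m/(18p\Lambda^2)\}$. The first terms are independent $\mathcal N(0,(1-1/m)I_p)$ vectors. Each lies within $1/(3\Lambda)$ of $v$ with probability at least
\[
C^{-1}\Lambda^{-p}\exp\Big\{-\frac{(\sqrt\Lambda+1)^2}{2(1-1/m)}\Big\}=(\log L)^{-1+\epsilon/4+o(1)}.
\]
The probability that none does is at most $\exp\{-(\log L)^{\epsilon/4+o(1)}\}$. All three failure probabilities are $o(1/\Lambda)$, as required.

Now let $\|A\|=1$, and let $a^+$ be the positive part of the largest eigenvalue of $A$. Choose $v$ with $\|v\|^2\le\Lambda$ and $v'Av=\Lambda a^+$, taking $v=0$ if $a^+=0$. We build a partition from left to right, by the covering argument of \citet{KW82}. If the current period is good and at least $L$ periods remain, take an interval that makes it good. Otherwise take a singleton.

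A cell of the first kind has $S_J'AS_J\ge|J|(\Lambda a^+-3\Lambda^{-1/2})$. A cell of the second kind has $S_J'AS_J\ge-C$, and the expected number of these cells is at most $\pi_LT+L$. Therefore, uniformly over $\|A\|=1$,
\begin{equation}\label{eq:inner}
h_L(A)\ge\Lambda a^+-3\Lambda^{-1/2}-\pi_L(\Lambda+C)=\Lambda a^+-o(1).
\end{equation}

Let $B\ge\epsilon I_p$ satisfy $\tr B\le(2-\epsilon)\log\log L$. For large $L$ this gives $\tr B\le\Lambda-1$. Let $a^-$ be the sum of the absolute values of the negative eigenvalues of $A$. Then $\max(a^+,a^-)\ge p^{-1/2}$, and so
\[
\tr(AB)\le(\Lambda-1)a^+-\epsilon a^-\le\Lambda a^+-\epsilon p^{-1/2}.
\]
By \eqref{eq:inner}, $\tr(AB)\le h_L(A)$ for all $A$ once $L$ is large. Thus $B\in\K_L$.

\emph{Part (ii).} Suppose that $\mu\ne0$, and let $e=\mu/\|\mu\|$. A partition has at most $T$ cells, so the Cauchy--Schwarz inequality gives $T^{-1}\sum_J(e'S_J)^2\ge(T^{-1}\sum_te'\tx_t)^2$. Hence $h_L(-ee')\le-\|\mu\|^2$. This means that $e'Be\ge\|\mu\|^2$ on every $\K_L$.

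Suppose instead that $\mu=0$ and $e'\Omega e=0$ for a unit vector $e$. The autocovariances decay geometrically, so the partial sums of $e'\tx_t$ have bounded variance. A centered stationary sequence with this property can be written as $g_t-g_{t-1}$, with $g_t$ stationary and square integrable \citep[Theorem 18.2.2]{IL71}. Then $\sum_J(e'S_J)^2\le4\sum_{t=0}^Tg_t^2$ for every interval partition. So $e'Be\le4\E g_0^2$ on every $\K_L$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:gaps}]
Since $V\ge V^0$, we can write $Q_0=\E[\tx_{it}\tx_{it}']+\sum_{j=1}^pv_jv_j'$. Choose $K$ large enough that the bounded functions
\[
\pi_j(x)=f(0|x)\{K+(x-c)'D^{-1}v_j\}
\]
are nonnegative. By the definitions of $c$ and $D$, we have $\E[\pi_j(x_{it})\tx_{it}]=v_j$.

Independently given the sample, assign each observation the label $j\in\{1,\dots,p\}$ with probability $L^{-1/2}\pi_j(x_{it})$, and leave it unlabeled otherwise. This is possible for large $L$. Cut each unit's periods into windows of length $L$. In each complete window, the observations with a common label form one cell. All remaining observations are singletons.

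Let $S$ be the sum of $\tx_{it}$ over the observations with label $j$ in one window. Then $\E S=\sqrt Lv_j$. Its variance given the sample is $O(\sqrt L)$, and by mixing its conditional mean has variance $O(1)$. Hence $\E\|SS'/L-v_jv_j'\|\le CL^{-1/4}$, and these cells contribute $\sum_jv_jv_j'+o_p(1)$ to $Q$. The expected fraction of labeled observations is $O(L^{-1/2})$, so the remaining singletons contribute $\E[\tx_{it}\tx_{it}']+o_p(1)$. Thus $Q\pconv Q_0$, and Theorem \ref{thm:exp} applies.
\end{proof}

The supporting lemmas use the coupling of \citet{Berbee79}. It states that blocks of a $\beta$-mixing sequence separated by gaps of length $q$ can be replaced by independent blocks with the same laws, each of which differs from the original with probability at most $\beta(q)$.

\begin{lem}\label{lem:bern}
Assume (A1) and (B1). Let $\phi(x,u,w)$ be nonrandom with $|\phi|\le1$. Compute $\E\phi$ and $\E|\phi|$ with $w\sim G_W$ independent of $(x_{it},u_{it})$. For every $K$ there is a $C$, not depending on $\phi$ or on the rule, such that for each $i$, with unconditional probability at least $1-T^{-K}$,
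\[
\Big|\sum_{t=1}^T\phi(x_{it},u_{it},w_{it})-T\E\phi\Big|\le C\big(\sqrt{\ell T\E|\phi|}+\ell\big).
\]
\end{lem}

\begin{proof}
First take a function $\chi(x,u)$ with $|\chi|\le1$. Cut time into blocks of length $q=\lceil C\log T\rceil$. Couple the odd blocks and the even blocks separately to independent ones, at a cost in probability of at most $T\beta(q)$. A block sum is bounded by $q$ and has variance at most $q^2\E|\chi|$. Bernstein's inequality gives, with probability at least $1-T^{-K}/3$,
\[
\Big|\sum_t\chi(x_{it},u_{it})-T\E\chi\Big|\le C\big(\sqrt{T\E|\chi|}\log T+(\log T)^2\big).
\]

Apply this to $\chi=\int\phi\,dG_W$ and to $\chi=\int|\phi|\,dG_W$, and write $\phi_{it}=\phi(x_{it},u_{it},w_{it})$. Whatever the partition, each $w_{it}$ has law $G_W$ under $\PP^*$. So $\sum_t\E^*\phi_{it}$ is within the required distance of $T\E\phi$, and
\[
\sum_t\E^*|\phi_{it}|\le C\{T\E|\phi|+(\log T)^2\}.
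\]
Under $\PP^*$, the sums of $\phi_{it}$ over cells are independent and bounded by $L$. Their variances add up to at most $L\sum_t\E^*|\phi_{it}|$. A second application of Bernstein's inequality completes the proof.
\end{proof}

\begin{lem}\label{lem:lin}
Under the assumptions of Theorem \ref{thm:exp}, there is a $C$ such that, with probability tending to one, the following bounds hold with $\PP^*$-probability at least $1-T^{-5}$. They hold simultaneously for all $i\le N$ and all $\|\theta\|,\|\theta_1\|\le1$, with $d=\|\theta-\theta_1\|$.
\begin{enumerate}[label=(\alph*)]
\item $\|\G_i(\theta)-\G_i(\theta_1)+TH(\theta-\theta_1)\|\le C\{\sqrt{\ell Td}+\ell+Td(\|\theta\|+\|\theta_1\|+r)\}$.
\item At most $C\ell$ periods satisfy $w_{it}|\hat u_{it}|=z_{it}'\theta$.
\item $\|\sum_tz_{it}\psi_\tau(w_{it})\|\le CTr$.
\end{enumerate}
\end{lem}

\begin{proof}
Write $\hat u_{it}=u_{it}-z_{it}'\hat\Delta_i$. The first $p$ coordinates of $\hat\Delta_i$ equal $\hat\beta-\beta_0$, which is $o_p(r)$ by Lemma \ref{lem:ggv}. The last coordinate is a sample $\tau$-quantile of $u_{it}-\tx_{it}'(\hat\beta-\beta_0)$ over $t\le T$. Apply Lemma \ref{lem:bern} to $I(u\le\pm K_1r)$ with $K_1$ large, and use (A3) and the fact that $N\le T$ eventually. This shows that $\max_i\|\hat\Delta_i\|\le Cr$ with probability tending to one.

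We next replace $\hat u_{it}$ by $u_{it}-z_{it}'\Delta$ and prove (a) and (b) uniformly over $\|\Delta\|\le1$, with $\|\Delta\|$ in place of $r$ in (a). As in \citet{FHH11}, the density of $w|u-m|$ given $x$, at a point $s\ne0$, is
\[
\int_{ws>0}|w|^{-1}\{f(m+s/w\,|\,x)+f(m-s/w\,|\,x)\}\,dG_W(w).
\]
By (A3), (B3) and (B4), this density is bounded and equals $f(0|x)+O(|m|+|s|)$. Consequently the function
\[
z\{\psi_\tau(w|u-z'\Delta|-z'\theta)-\psi_\tau(w|u-z'\Delta|-z'\theta_1)\}
\]
has mean $-H(\theta-\theta_1)+O\{d(\|\theta\|+\|\theta_1\|+\|\Delta\|)\}$ and expected norm at most $Cd$. Lemma \ref{lem:bern} and a union bound give (a) for all $i$ and all $(\Delta,\theta,\theta_1)$ in a grid of mesh $1/T$, which has polynomially many points.

Moving $(\Delta,\theta)$ to the nearest grid point changes $w|u-z'\Delta|-z'\theta$ by at most $C/T$. A zero at the original point, or a change of sign, therefore requires this quantity to lie in $[-C/T,C/T]$ at the grid point. That event has probability $O(1/T)$. By Lemma \ref{lem:bern}, it occurs for at most $C\ell$ periods, simultaneously for all units and grid points. This proves (b) and extends (a) off the grid. Part (c) is Lemma \ref{lem:bern} applied to $z\psi_\tau(w)$, which has mean zero.

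The constants can be chosen so that these bounds fail with unconditional probability at most $T^{-6}$. By Markov's inequality, their $\PP^*$-probability of failure exceeds $T^{-5}$ with probability at most $1/T$. Substituting $\Delta=\hat\Delta_i$ completes the proof.
\end{proof}

The last lemma is a strong approximation of a standard kind. We include a proof because we need it in mean square.

\begin{lem}\label{lem:couple}
Let $\tx_t$ be bounded, stationary and geometrically $\beta$-mixing, with mean zero and long-run variance $I_p$. Put $S_k=\sum_{t\le k}\tx_t$. For each $n$ there is, on an enlarged probability space, a standard Brownian motion $W$ such that
\[
\E\max_{k\le n}\|S_k-W(k)\|^2\le Cn^{11/12}.
\]
\end{lem}

\begin{proof}
We may assume that $n$ is large. Alternate blocks of length $b=\lceil n^{1/10}\rceil$ with gaps of length $q=\lceil C\log n\rceil$. Collect every $m=\lceil n^{3/10}\rceil$ consecutive block--gap pairs into a group. We make four replacements, and for each we bound the expected squared maximal error at the group endpoints. The last three bounds use Doob's inequality.

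First, couple the blocks to independent copies, and separately couple the gaps to independent copies. This costs $Cn^3\{\beta(q)+\beta(b)\}=O(1)$.

Second, delete the gaps. This costs $C(n/b)q^2$.

Third, apply Theorem 1.1 of \citet{Zhai18}. It states that a sum of $m$ i.i.d.\ centered vectors in $\R^p$, each bounded by $M$, can be coupled to a Gaussian vector of the same covariance with root mean square error at most $5\sqrt pM(1+\log m)$. Using this coupling independently in each group costs $C\{n/(mb)\}b^2(\log n)^2$.

Fourth, geometric mixing gives $\Var(S_b)=bI_p+O(1)$. So rescaling each Gaussian vector to have covariance $m(b+q)I_p$ costs $C\{n/(mb)\}mq^2/b$.

Interpolate the resulting Gaussian walk by independent Brownian bridges to obtain $W$. A group has length $O(n^{2/5})$, so $S$ moves by at most $Cn^{2/5}$ within it. The largest squared oscillation of $W$ over the groups has expectation $O(n^{2/5}\log n)$. The total error is $O(n^{9/10}(\log n)^2)=O(n^{11/12})$.
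\end{proof}

\end{document}
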